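# THE OPTIMAL CONVERGENCE FACTOR FOR SADDLE POINT PROBLEMS THAT ARE DEFINITE ONLY ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle point systems whose (1,1) block is positive semi-definite and is known to be definite only on the kernel of the constraints. Schöberl and Zulehner measured the quality of two block preconditioners for such systems by constants $\alpha$ and $\beta$, and bounded the convergence factor of a conjugate gradient method in these terms. We determine, for all $0<\alpha\le1<\beta$, the best factor that their assumptions allow. The cost is the number of vectors to which the Schur complement preconditioner is applied. The competitors are all deterministic span methods, and the worst case is taken over all dimensions, in exact arithmetic. The optimal factor is the positive root of

$$\rho^2=a(1-b)\rho+b,\qquad a=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\quad b=\frac{\sqrt\beta-1}{\sqrt\beta+1}.$$

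Their method attains it, up to an arbitrarily small rescaling, once the multiplier component of the preconditioned residual is multiplied by $\sqrt\alpha$. It follows that definiteness on the kernel alone is strictly more expensive than definiteness everywhere with the same constants.

**Key words.** saddle point problems, indefinite preconditioners, conjugate gradient methods, optimal convergence factor, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction.

Let

$$\mathcal K\begin{pmatrix}x\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\tag{1.1}$$

with a real symmetric $n$-by-$n$ matrix $A$ and a real $m$-by-$n$ matrix $B$. Suppose that symmetric positive definite preconditioners $\hat A$ and $\hat S$ are given with

$$0\le A\le\hat A,\qquad (Aw,w)\ge\alpha\,(\hat Aw,w)\quad\text{for all }w\in\ker B,\tag{1.2}$$

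$$\hat S\le H\le\beta\,\hat S,\qquad H=B\hat A^{-1}B^T.\tag{1.3}$$

Throughout, $0<\alpha\le1<\beta$. Up to scaling, these are the conditions of Brezzi's theorem [3] in the norms defined by $\hat A$ and $\hat S$. They allow $A$ to be singular.

Schöberl and Zulehner [12] worked under these assumptions with the indefinite preconditioner of Bank, Welfert and Yserentant [1], see also Zulehner [13]. They obtained a conjugate gradient (CG) method whose condition number is at most

$$\kappa_{SZ}=\frac{2\big(\beta+\sqrt{\beta^2-\beta}\big)}{2+\alpha-1/\beta-\sqrt{(2+\alpha-1/\beta)^2-4\alpha}}.\tag{1.4}$$

Unlike the method of Bramble and Pasciak [2], it does not need a definite $A$. This raises the question studied here: *what is the best convergence factor that (1.2) and (1.3) can guarantee, and is there a price for having definiteness only on the kernel?*

The known results settle the order of magnitude. For problems that are strongly convex on the whole space, Salim, Condat, Kovalev and Richtárik [10], building on Scaman et al. [11], showed that of the order of $\sqrt{\beta/\alpha}\,\log(1/\varepsilon)$ products with $B$ are necessary and sufficient for accuracy $\varepsilon$. The bound (1.4) gives the same order, so estimates of this kind cannot tell the two situations apart. Parameterized families of CG methods are studied by Krzyżanowski [7] and by Greif, Liesen and Ramme [5], and a control-theoretic design of methods by Ozaslan et al. [9]. We know of no published lower bound that matches a method under (1.2) and (1.3).

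We count the applications of $\hat S^{-1}$ to single vectors, called *solves* below. We show that the optimal worst-case factor per solve, among the deterministic span methods defined in Section 3, is the root $\rho=\rho(\alpha,\beta)\in(0,1)$ of

$$\rho^2=a(1-b)\rho+b,\qquad a=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\quad b=\frac{\sqrt\beta-1}{\sqrt\beta+1}.\tag{1.5}$$

The upper bound needs one extra parameter in the method of [12]. The resulting preconditioner and its scalar product belong to the family in [7]. What is new is the choice of the parameter and its optimality among all span methods. For small $\alpha$ and large $\beta$, the guaranteed number of steps is about half of that given by (1.4).

The lower bound is the main point. The usual argument fixes a chain-like problem and bounds how far information can travel along it. Here the problem is built while the method runs, in such a way that the two block equations compete for the same solves.

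Section 2 contains the method and Section 3 the lower bound. They are combined in Section 4, which also removes the span assumption for identity preconditioners. Section 5 returns to the control problem of [12], and some remarks follow.

For symmetric matrices, $\le$ and $<$ refer to the semi-definite ordering. The Euclidean scalar product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Residuals are measured in the norm

$$\|(s,t)\|_*^2=(\hat A^{-1}s,s)+(\hat S^{-1}t,t).$$

## 2. A relaxed indefinite preconditioner.

For $\eta>0$ let

$$\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&H-\hat S\end{pmatrix},\qquad \hat{\mathcal K}_\eta=\hat{\mathcal K}\begin{pmatrix}I&0\\0&\eta^{-1}I\end{pmatrix},\qquad \mathcal D_\eta=\begin{pmatrix}\hat A-A&0\\0&\eta^{-1}(H-\hat S)\end{pmatrix}.$$

Then $\hat{\mathcal K}_\eta^{-1}$ maps $(s,t)$ to $(w,\eta q)$, where

$$\hat A\hat w=s,\qquad \hat Sq=B\hat w-t,\qquad \hat Aw=s-B^Tq.\tag{2.1}$$

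The case $\eta=1$ is the method of [12], and the cost does not depend on $\eta$. The spectrum is governed by the polynomials

$$\pi_\theta(\lambda)=\lambda^2-(\eta+\theta)\beta\lambda+\eta\theta\beta,\qquad\theta>0.$$

Since $\pi_\theta(0)>0$, $\pi_\theta(\eta)=\eta^2(1-\beta)<0$ and $\pi_\theta(\theta)=\theta^2(1-\beta)<0$, there are two positive roots, and $\eta$ and $\theta$ lie strictly between them.

**Theorem 2.1.** *Assume (1.2) and (1.3) with $A<\hat A$ and $\hat S<H$. For every $\eta>0$, the matrix $\hat{\mathcal K}_\eta^{-1}\mathcal K$ is symmetric and positive definite in the scalar product given by $\mathcal D_\eta$. Its eigenvalues lie in $[\lambda_-,\lambda_+]$, where $\lambda_-$ is the smaller root of $\pi_\alpha$ and $\lambda_+$ is the larger root of $\pi_1$.*

*Proof.* After a change of variables, $\hat A=I$ and $\hat S=I$. Since $\mathcal D_1=\hat{\mathcal K}-\mathcal K$, the matrix

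$$\mathcal E=\mathcal D_\eta\hat{\mathcal K}_\eta^{-1}\mathcal K=\mathcal K-\mathcal K\hat{\mathcal K}^{-1}\mathcal K$$

is symmetric. It remains to show that $\lambda_-\mathcal D_\eta\le\mathcal E\le\lambda_+\mathcal D_\eta$.

Let $z=(x,p)$, $D=I-A$, $\delta=(Dx,x)$ and $r=Dx-B^Tp$. Then $\mathcal Kz=(x-r,Bx)$. By (2.1), the quadratic form of $\hat{\mathcal K}^{-1}$ at $(s,t)$ is $\|s\|^2-\|Bs-t\|^2$. Hence

$$(\mathcal Ez,z)=(Ax,x)+2(Bx,p)-\|x-r\|^2+\|Br\|^2=\delta-\|r\|^2+\|Br\|^2.$$

Let $\phi_1,\dots,\phi_m$ be orthonormal eigenvectors of $B^TB$ for its non-zero eigenvalues $h_i\in(1,\beta]$. Write $Dx=u_0+\sum u_i\phi_i$ with $u_0\in\ker B$, and $B^Tp=\sum y_i\phi_i$. Then

$$(\mathcal Ez,z)=\delta-\|u_0\|^2+\sum(h_i-1)(u_i-y_i)^2,\qquad(\mathcal D_\eta z,z)=\delta+\sum\frac{h_i-1}{\eta h_i}\,y_i^2 .$$

We have $D^2\le D$ and $\|u_0\|^4=(Dx,u_0)^2\le\delta\,(Du_0,u_0)$. With (1.2) this gives

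$$\|u_0\|^2+\sum u_i^2\le\delta,\qquad\|u_0\|^2\le(1-\alpha)\delta.\tag{2.2}$$

First let $\lambda=\lambda_+>1$. The equation $\pi_1(\lambda)=0$ implies

$$\frac{h_i-1}{\lambda-1}+\frac{\eta h_i}{\lambda}\le\frac{\beta-1}{\lambda-1}+\frac{\eta\beta}{\lambda}=1 .$$

So the Cauchy–Schwarz inequality yields

$$(h_i-1)(u_i-y_i)^2\le(\lambda-1)u_i^2+\lambda\,\frac{h_i-1}{\eta h_i}\,y_i^2 .$$

Summation and (2.2) give $\mathcal E\le\lambda_+\mathcal D_\eta$.

Now let $\lambda=\lambda_-<\eta$. Minimizing over $y_i$ and then using $h_i\le\beta$, we find

$$(h_i-1)\Big[(u_i-y_i)^2-\frac{\lambda}{\eta h_i}y_i^2\Big]\ge-\frac{(h_i-1)\lambda}{\eta h_i-\lambda}\,u_i^2\ge-\gamma u_i^2,\qquad\gamma=\frac{(\beta-1)\lambda}{\eta\beta-\lambda}\in(0,1).$$

By (2.2), $\|u_0\|^2+\gamma\sum u_i^2\le[\gamma+(1-\gamma)(1-\alpha)]\delta$. Therefore

$$((\mathcal E-\lambda\mathcal D_\eta)z,z)\ge[\alpha(1-\gamma)-\lambda]\,\delta=\frac{\pi_\alpha(\lambda)}{\eta\beta-\lambda}\,\delta=0.\qquad\square$$

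Thus CG is applicable for every $\eta>0$, and a poor estimate of $\alpha$ in the following choice affects only the speed.

**Corollary 2.2.** *For $\eta=\sqrt\alpha$, the ratio $\kappa=\lambda_+/\lambda_-$ satisfies*

$$\sqrt\kappa+\frac1{\sqrt{\alpha\kappa}}=\sqrt{\beta/\alpha}+\sqrt\beta\qquad\text{and}\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\rho.\tag{2.3}$$

*Proof.* Let $\mu_-<\mu_+$ be the roots of $\pi_1$. Since $\alpha=\eta^2$, we have $\pi_\alpha(\eta\mu)=\eta^2\pi_1(\mu)$, so $\lambda_-=\eta\mu_-$. From $\mu_-\mu_+=\eta\beta$ we obtain $\kappa=\beta/\mu_-^2$. Hence $t=\kappa^{-1/2}$ solves

$$t^2-(1+\eta)\sqrt\beta\,t+\eta=0 ,$$

which is the first identity. The substitution $t=(1-\zeta)/(1+\zeta)$, $\zeta\in(0,1)$, turns it into

$$(1+\eta)(\sqrt\beta+1)\zeta^2=2(1-\eta)\zeta+(1+\eta)(\sqrt\beta-1).$$

This is (1.5), so $\zeta=\rho$. □

The parameter is needed to reach this ratio. For $\hat A=I$, $\hat S=1$, $A=\operatorname{diag}(0,1)$ and $B=(\sqrt{\theta\beta},\sqrt{(1-\theta)\beta})$ with $\theta\in\{\alpha,1\}$, conditions (1.2) and (1.3) hold, and $\hat{\mathcal K}_\eta^{-1}\mathcal K$ has the characteristic polynomial $(\lambda-1)\pi_\theta(\lambda)$. So both $\lambda_-$ and $\lambda_+$ occur as eigenvalues. Moreover,

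$$\log(\lambda_+/\lambda_-)=-\tfrac12\log\alpha+\psi(\log\eta)+\psi(\log(\alpha/\eta)),\qquad\psi(t)=\operatorname{arcosh}\big(\sqrt\beta\cosh(t/2)\big).$$

The function $\psi$ is strictly convex, so $\eta=\sqrt\alpha$ is the only minimizer.

## 3. A lower bound.

A *problem* is a tuple $(A,B,\hat A,\hat S,f,g)$ of any dimensions that satisfies (1.2), (1.3) and $(f,g)\ne0$. After $j$ solves with results $q_1,\dots,q_j$, let $\mathcal Q_j$ be their span. Let $\mathcal X_j$ be the span of the *generators*

$$(\hat A^{-1}A)^l\hat A^{-1}f,\qquad(\hat A^{-1}A)^l\hat A^{-1}B^Tq_i,\qquad l\ge0,\ i\le j.$$

The *record* at this stage consists of all scalar products among the vectors $w,\hat Aw\in\mathbb R^n$ and among the vectors $g,q_i,Bw\in\mathbb R^m$, where $w$ runs through the generators.

A *span method with $k$ solves* computes

$$q_{j+1}=\hat S^{-1}r_{j+1},\qquad r_{j+1}\in\operatorname{span}\{g\}+B\mathcal X_j,\qquad j=0,\dots,k-1,$$

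and returns $(x_k,p_k)\in\mathcal X_k\times\mathcal Q_k$. The coefficients of all linear combinations may be arbitrary deterministic functions of $\alpha$, $\beta$, $k$ and the current record.

This covers CG, MINRES and GMRES with block preconditioners built from $\hat A$ and $\hat S$ and zero initial guess. It also covers variable parameters, inner iterations, and augmentation by multiples of $B^T\hat S^{-1}B$. Work with $A$ and $\hat A^{-1}$ is not limited.

We need two lemmas, one for choosing $\hat S$ and one for choosing $B$. They are adapted from standard facts on shift-invariant subspaces and Blaschke products, see [4], and we prove them directly.

Let $e_1,e_2,\dots$ be the unit vectors of the real space $\ell^2$, and let $Ze_i=e_{i+2}$. Then $Z^TZ=I$, and $I-ZZ^T$ is the orthogonal projection onto $\mathcal F=\operatorname{span}\{e_1,e_2\}$. Put

$$W=(1+b)^2(I-bZ)^{-1}(I-bZ^T)^{-1}.$$

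Since $(1+b)/(1-b)=\sqrt\beta$ and $Z^Te_2=0$,

$$I\le W\le\beta I,\qquad(We_2,e_2)=(1+b)^2<4.\tag{3.1}$$

**Lemma 3.1.** *Let $q_j=Wr_j$ with $r_j\in\mathcal F+\mathcal Q_{j-1}$ for $j=1,\dots,k$. Put $\mathcal U_j=\operatorname{span}\{e_1\}+\mathcal Q_j$ and $d=\dim\mathcal Q_k$. Then*

$$\operatorname{dist}(e_1,\mathcal Q_k)\,\operatorname{dist}(e_2,\mathcal U_k)=b^d .$$

*Proof.* We show by induction that $(Z^T-bI)q_j\in\mathcal Q_{j-1}$. If this holds for all smaller indices, then $Z^T$ maps $\mathcal F+\mathcal Q_{j-1}$ into $\mathcal Q_{j-1}$. Hence

$$(I-bZ)q_j=(1+b)^2(I-bZ^T)^{-1}r_j\in\mathcal F+\mathcal Q_{j-1},$$

and applying $Z^T$ gives the claim. So $\mathcal Q_k$ is invariant under $Z^T$, and the restriction has determinant $b^d$.

Let the columns of $V$ be an orthonormal basis of $\mathcal Q_k$, and write $Z^TV=VR$ and $C=(e_1,e_2)^TV$. Then $R^TR=V^TZZ^TV=I-C^TC$, so

$$\det(I-CC^T)=\det(I-C^TC)=b^{2d}.$$

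The matrix $I-CC^T$ is the Gram matrix of the components of $e_1$ and $e_2$ orthogonal to $\mathcal Q_k$. Its determinant is the square of the stated product. □

A method can therefore only decide how the reduction $b^d$ is shared between the two distances.

In particular $e_1\notin\mathcal Q_k$. Let $J$ be the set of the $d$ indices with $q_j\notin\mathcal Q_{j-1}$. For these indices also $q_j\notin\mathcal U_{j-1}$. Let $u_j$ and $v_j$ be the normalized components of $q_j$ orthogonal to $\mathcal Q_{j-1}$ and to $\mathcal U_{j-1}$, respectively. The $u_j$ form an orthonormal basis of $\mathcal Q_k$, and $e_1$ together with the $v_j$ forms one of $\mathcal U_k$. Define

$$s_j=(u_j,v_j)\in(0,1],\qquad T=\sum_{j\in J}v_ju_j^T,\qquad L=\frac{I+aT}{1+a}.\tag{3.2}$$

Then $\|T\|\le1$, so the singular values of $L$ lie in $[\sqrt\alpha,1]$. Furthermore,

$$T^Te_1=0,\qquad T\mathcal Q_j\subset\mathcal U_j,\qquad T^T\mathcal U_j\subset\mathcal Q_j.\tag{3.3}$$

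The restrictions of $T$ to $\mathcal Q_j$ and of $T^T$ to $\mathcal U_j$ depend only on $q_1,\dots,q_j$, because $u_i\perp\mathcal Q_j$ and $v_i\perp\mathcal U_j$ for $i>j$.

**Lemma 3.2.** *In this situation,*

$$\operatorname{dist}(e_1,\mathcal Q_k)=\prod_{j\in J}s_j,\qquad\operatorname{dist}(e_1,L\mathcal Q_k)\ge(1-a)\prod_{j\in J}\frac{s_j+a}{1+as_j}.$$

*Proof.* The vectors $(I+aT)u_j=u_j+av_j$ form a basis of $L\mathcal Q_k$. Let $G$ be their Gram matrix. Since $u_j+av_j\in(s_j+a)v_j+\mathcal U_{j-1}$, the parallelepiped spanned by these vectors and $e_1$ has volume $\prod(s_j+a)$. Hence

$$\operatorname{dist}(e_1,L\mathcal Q_k)=(\det G)^{-1/2}\prod(s_j+a).$$

The same computation with $0$ in place of $a$ gives the first formula.

Let $R$ be the restriction of $T^T$ to $\mathcal Q_k$. In the basis $(u_j)$ it is triangular with diagonal entries $s_j$, and $\|R\|\le1$. For $q\in\mathcal Q_k$ we have $\|Tq\|^2=\|q\|^2=\|Rq\|^2+(q,e_1)^2$ and $(Tq,q)=(Rq,q)$. Thus

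$$\|(I+aT)q\|^2=\|(I+aR)q\|^2+a^2(q,e_1)^2 .$$

So $G=(I+aR)^T(I+aR)+a^2cc^T$ with $\|c\|\le1$. Since $\|(I+aR)^{-1}\|\le1/(1-a)$,

$$\det G\le\Big(1+\frac{a^2}{(1-a)^2}\Big)\det(I+aR)^2\le\frac1{(1-a)^2}\prod(1+as_j)^2.\qquad\square$$

**Theorem 3.3.** *For every span method with $k$ solves there is a problem with $m=k+2$, $n=2m$ and $\hat A=I$ such that*

$$\|(f,g)-\mathcal K(x_k,p_k)\|_*\ge\sqrt{\alpha/5}\;\rho^k\,\|(f,g)\|_* .$$

*Proof. Step 1: a family of problems.* Let $q_1,\dots,q_j$, $0\le j\le k$, be a sequence as in Lemma 3.1, and form $L$ from it by (3.2). Choose a subspace $\mathcal V\subset\ell^2$ of dimension $k+2$ that contains $\mathcal F+\mathcal Q_j$, and identify it isometrically with $\mathbb R^{k+2}$. It is invariant under $L$ and $L^T$. On $\mathcal V$ put $N=(I-L^TL)^{1/2}$ and

$$\hat A=I,\quad A=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad B=\begin{pmatrix}L^T&N\end{pmatrix},\quad\hat S^{-1}=\Pi W|_{\mathcal V},\quad f=\begin{pmatrix}e_1\\0\end{pmatrix},\quad g=e_2,$$

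where $\Pi$ is the orthogonal projection onto $\mathcal V$. Call this problem $P_j$.

Since $H=BB^T=I$, condition (1.3) follows from (3.1). If $(w',w'')\in\ker B$, then

$$\alpha\|w'\|^2\le\|L^Tw'\|^2=\|Nw''\|^2\le(1-\alpha)\|w''\|^2,$$

which gives (1.2). Also $\|(f,g)\|_*^2<5$, and $\hat S^{-1}r_i=q_i$ for $i\le j$.

*Step 2: running the method.* In $P_j$, the generators formed from $q_1,\dots,q_i$, $i\le j$, are the zero vector and

$$(e_1,0),\qquad(Lq_l,Nq_l),\qquad(0,Nq_l),\qquad l\le i.$$

Their images under $B$ are $e_1/(1+a)$, $q_l$ and $q_l-L^TLq_l$. By (3.3),

$$B\mathcal X_i\subset\mathcal U_i .\tag{3.4}$$

These images and the vectors $Lq_l$ depend only on $q_1,\dots,q_i$. So does the whole record, because $(Nq,Nq')=(q,q')-(Lq,Lq')$.

Suppose that the first $j<k$ solves of the method on $P_j$ have right-hand sides $r_1,\dots,r_j$. This is trivially true for $j=0$. By (3.4), the next right-hand side $r_{j+1}$ lies in $\mathcal F+\mathcal Q_j$. Put $q_{j+1}=Wr_{j+1}$ and form $P_{j+1}$. On $P_{j+1}$ the method sees the same records through stage $j$, so it chooses the same vectors $r_1,\dots,r_{j+1}$. By induction, the method applied to $P_k$ produces exactly the sequence from which $P_k$ was built.

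*Step 3: the residual on $P_k$.* The first component of $f-Ax_k-B^Tp_k$ is $e_1-Lp_k$. Moreover $Bx_k\in\mathcal U_k$ and $\hat S^{-1}\ge I$. So the norm of the residual is at least

$$\Delta=\max\{\operatorname{dist}(e_1,L\mathcal Q_k),\ \operatorname{dist}(e_2,\mathcal U_k)\}.$$

If $d=0$, then $\Delta=1$. Otherwise let $s$ be the geometric mean of the $s_j$. The function $t\mapsto\log\frac{e^t+a}{1+ae^t}$ is convex for $t\le0$, since its second derivative is

$$ae^t\big[(e^t+a)^{-2}-(1+ae^t)^{-2}\big]\ge0 .$$

Jensen's inequality and the two lemmas give

$$\Delta\ge(1-a)\max\Big\{\frac{s+a}{1+as},\ \frac bs\Big\}^d .$$

The first expression in the maximum increases with $s$, and the second decreases. At $s=b/\rho$ both equal $\rho$, because (1.5) can be written as

$$\rho=\frac{b/\rho+a}{1+ab/\rho}.\tag{3.5}$$

Hence $\Delta\ge(1-a)\rho^d\ge\sqrt\alpha\,\rho^k$. □

For $\alpha<1$ it does not help to ask for $x$ alone. Let $\sqrt\alpha\le\theta<1$, form $L$ with $\alpha/\theta^2$ in place of $\alpha$, and multiply it by $\theta$. Steps 1 and 2 go through as before, and now $N\ge\sqrt{1-\theta^2}\,I$. The solution satisfies $Lp=e_1$ and $Bx=e_2$. The second component of $x$ is $-Np$, while that of $x_k$ lies in $N\mathcal Q_k$. Therefore

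$$\|x-x_k\|\ge\sqrt{1-\theta^2}\,\Delta\ge\sqrt{\alpha(1-\theta^2)}\;\rho(\alpha/\theta^2,\beta)^k,$$

and $\theta$ can be taken arbitrarily close to $1$.

## 4. The optimal convergence factor.

Let

$$E_k=\inf\ \sup\ \frac{\|(f,g)-\mathcal K(x_k,p_k)\|_*}{\|(f,g)\|_*},$$

where the infimum is over all span methods with $k$ solves and the supremum is over all problems.

**Theorem 4.1.** *Let $0<\alpha\le1<\beta$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that*

$$\sqrt{\alpha/5}\;\rho^k\le E_k\le C\sqrt k\,\rho^k\qquad\text{for all }k\ge1 .$$

*In particular, $\lim E_k^{1/k}=\rho$.*

*Proof.* The lower bound is Theorem 3.3. Since $E_1\le1$, we may assume $k\ge2$ for the upper bound. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$.

Put $\sigma=1-1/k$ and $\tau=1+1/k$, and use the preconditioners $\hat A/\sigma$ and $(\sigma/\tau)\hat S$. They satisfy the strict assumptions of Theorem 2.1 with the constants $\sigma\alpha$ and $\tau\beta$. Take $\eta=\sqrt{\sigma\alpha}$. With $\mathcal N=\operatorname{diag}(\hat A,\hat S)$, the corresponding matrix $\mathcal D_\eta$ lies between $\mathcal N/(3k)$ and $C\mathcal N$. By Theorem 2.1, the matrix $\mathcal E$ of the energy norm satisfies

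$$(c/k)\,\mathcal N\le\mathcal E\le C\mathcal N .$$

Perform $k-1$ CG steps from the initial guess zero. By (2.1) this takes $k$ solves, and all scalar products needed are determined by the record. The standard CG estimate [6] and Corollary 2.2 bound the relative error in the energy norm by

$$2\rho(\sigma\alpha,\tau\beta)^{k-1}\le2\big[(1+C/k)\rho\big]^{k-1}\le C\rho^k,$$

since $\rho$ is a smooth positive function of $\alpha$ and $\beta$. Finally, Brezzi's theorem [3] gives $c(\mathcal Nz,z)\le\|\mathcal Kz\|_*^2\le C(\mathcal Nz,z)$ for all $z$. Passing from the energy norm to the residual therefore costs a factor $C\sqrt k$. □

For identity preconditioners, the span assumption can be removed by the classical device of choosing the coordinates during the run, see Nemirovsky [8].

**Corollary 4.2.** *Consider a deterministic algorithm that receives $f$ and $g$, forms at most $M$ products of $A$, $B$ or $B^T$ with vectors of its choice, at most $k$ of them with $B$, and returns an arbitrary pair of vectors. There is a problem with $\hat A=I$, $\hat S=I$, $m=k+M+5$ and $n=2k+M+8$ on which its relative residual is at least $\sqrt{\alpha/5}\,\rho^{k+1}$.*

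*Proof.* We turn the algorithm into a span method with $k+1$ solves for problems with $\hat A=I$, $k+3$ constraints and $2k+6$ primal unknowns. The first solve is $q_1=\hat S^{-1}g$. Give the multiplier space the scalar product defined by $\hat S$. The problem then has identity preconditioners, the constraint operator $\hat S^{-1}B$ with adjoint $B^T$, and the right-hand side $(f,q_1)$. Append a block of order $M+2$ with $A=B=I$ and zero right-hand side.

We run the algorithm on an isometric copy of this direct sum. We maintain isometric embeddings of $\mathcal X_j\oplus\mathbb R^l$ into $\mathbb R^n$ and of $\mathcal Q_j\oplus\mathbb R^l$ into $\mathbb R^m$, where $l$ appended coordinates are in use. Initially $j=1$ and $l=0$.

If a vector submitted by the algorithm has a component orthogonal to the current image, we activate one more appended coordinate and map it to that direction. On the other side we map it to a unit vector orthogonal to the image. Products with $A$ and $B^T$ can then be answered inside the images. A product with $B$ takes one solve, after which the embeddings are extended by a fixed rule using the new record. The two output vectors are treated like submitted vectors, so $l\le M+2$.

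All coefficients depend only on the record, so this defines a span method. Apply Theorem 3.3 to it, and extend the final embeddings to orthogonal maps. The transformed direct sum agrees with every answer given. Its residual is at least the residual in the first summand. □

In this setting the method of Section 2 is again optimal. Each step needs just one product with each of $A$, $B$ and $B^T$, provided that $B^Tp$ is updated along with $p$.

We can now state the price of definiteness on the kernel alone. If $A\ge\alpha\hat A$ holds on the whole space, then $\hat S\le BA^{-1}B^T\le(\beta/\alpha)\hat S$. CG for the exact Schur complement is then a span method with the factor

$$\frac{\sqrt{\beta/\alpha}-1}{\sqrt{\beta/\alpha}+1}=\frac{b+a}{1+ab}.$$

By (3.5) and $b/\rho>b$, this is strictly smaller than $\rho$ for all $0<\alpha\le1<\beta$. Hence $\kappa>\beta/\alpha$, and (2.3) gives

$$\sqrt{\beta/\alpha}+\sqrt\beta-1/\sqrt\beta<\sqrt\kappa<\sqrt{\beta/\alpha}+\sqrt\beta .$$

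For large $\beta$, the unavoidable extra work is thus asymptotically that of solving one more system with $H$ by CG to the same accuracy.

## 5. The problem from optimal control.

For the distributed elliptic control problem, [12, Section 4] verifies the assumptions of Theorem 2.1 with constants arbitrarily close to

$$\alpha=\tfrac23(1-q_X),\qquad\beta=\frac4{3(1-q_X)^2}.$$

Here $q_X$ measures the inexactness of the multigrid and mass matrix preconditioners. For fixed $q_X$, the choice $\eta=\sqrt\alpha$ is independent of the mesh size and the regularization parameter. Table 5.1 evaluates the bounds at the limiting constants. No iterations were run.

**Table 5.1.** *Bounds for the condition number.*

| $q_X$ | $\alpha$ | $\beta$ | $\kappa_{SZ}$ | Theorem 2.1, $\eta=1$ | Theorem 2.1, $\eta=\sqrt\alpha$ |
|---|---|---|---|---|---|
| 0 | 2/3 | 4/3 | 4.38 | 3.82 | 3.75 |
| 0.5 | 1/3 | 16/3 | 60.2 | 39.1 | 36.3 |
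| 0.9 | 1/15 | 400/3 | 8090 | 4257 | 3158 |

For $q_X=0$ we have $\rho\approx0.319$, compared with $0.353$ from (1.4). So the estimate in [12] was already close to the best that these two constants can give. A span method with a smaller factor per solve on the control problem must rely on more than (1.2) and (1.3).

## 6. Concluding remarks.

It is observed in [12] that, for $\alpha=\beta=1$, the preconditioned Richardson method terminates after two steps. The lower bound shows a counterpart for inexact $\hat S$. For $\alpha=1$ we have $\rho=\sqrt b$, so every span method needs, asymptotically and in the worst case, twice as many solves as CG needs for a single system with $H$.

Three questions are not settled here. We did not count applications of $\hat A^{-1}$, of which the optimal method uses two per step, and the optimal factor for that cost may differ. The lower bound charges for each vector, so it does not apply to rounds of simultaneous solves. Finally, the hard problem depends on the choices of the method, so the proof does not cover randomized methods.
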